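# A sharp capacity threshold for facility location with customer preferences and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In facility location problems with customer preferences, every customer is served by a favourite open facility. Büsing, Gersing and Wrede proved that, with unit demands and metric closest assignments, it is NP-complete to decide whether facilities can be opened so that each serves exactly two customers. We determine how far the capacity can be raised before this hardness disappears.

Fix integers $2\le \ell\le q$, and suppose that an instance with $n\ge q^2$ unit-demand customers has a solution in which every open facility serves exactly $q$ customers. We show that a solution in which every open facility serves between $\ell$ and $(\ell-1)n/q$ customers can be found in polynomial time, for arbitrary preferences and without regard to costs. Replacing $(\ell-1)/q$ by any smaller constant makes the task NP-hard, even for metric closest assignments without ties. In particular, for $\ell=q=2$ the hardness persists up to capacity $(1/2-\varepsilon)n$ and ends at capacity $n/2$. If customers and potential facilities must coincide, we obtain the hardness bound up to an absolute constant factor, and up to a factor $1-\varepsilon$ for sufficiently large $\ell$.

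**Keywords:** facility location, preferences, lower bounds, capacities, hardness of approximation

## 1 Introduction

A planner who locates schools or medical practices decides where they open, but often cannot decide who uses them. Each customer visits the open facility they like best, for example the closest one. The load of a facility can then be controlled only by opening and closing other facilities. With capacities, this is the *single-source capacitated facility location problem with customer preferences* (SSCFLPCP). Its special case with *closest assignments* is denoted by SSCFLPCA.

Many facilities also need a minimum number of customers. For unit demands, either kind of bound is easy to meet on its own. A uniform lower bound is met by opening a single facility, if it can be met at all. For capacities and strict preferences, Büsing et al. (2024b, Theorem 1) find a feasible solution by repeatedly closing overloaded facilities. Both bounds together make feasibility NP-complete, already if each open facility has to serve exactly two customers (Büsing et al., 2024b, Theorem 7). The authors ask where the problem with lower and upper bounds changes from easy to hard.

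Their hardness result leaves no room between the two bounds. One might therefore expect a little additional capacity to help. If all facilities can be given exactly two customers, can we at least find a solution in which each has between two and a thousand? We show that this is NP-hard, and we determine how much capacity is needed. All our results concern $n$ customers with unit demands and uniform bounds $2\le\ell\le q$. Our contributions are as follows.

1. Suppose that $k$ facilities can serve exactly $q$ customers each, where $n=kq$. For every $\varepsilon>0$, it is NP-hard to meet the lower bound $\ell$ with capacity $(1-\varepsilon)k(\ell-1)$. This holds for metric closest assignments without ties.
2. If customers and potential facilities must coincide, the same holds for $\ell\ge\ell_0(\varepsilon)$. For all $\ell\geq 2$, it holds with an absolute constant $\gamma>0$ in place of $1-\varepsilon$.
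3. If $n\ge\ell$ and at most $k$ facilities of capacity $Q$ suffice, then the lower bound $\ell$ can be met in polynomial time with capacity $k(\ell-1)+O(Q^2)$. For strict preferences, the additive term is $O(Q)$.
4. Let $\ell$ and $q$ be fixed, let $n\ge q^2$, and suppose that a solution with all loads equal to $q$ exists. Unless $\mathrm P=\mathrm{NP}$, lower bound $\ell$ and capacity $\beta n$ can be achieved in polynomial time if and only if $\beta\ge(\ell-1)/q$.

Thus, even when the customers can be served in pairs, an efficient algorithm that leaves no facility with fewer than two customers may have to send almost half of all customers to one facility. These are statements about feasibility. The hardness results allow any cost and any number of open facilities, and the algorithms bound neither.

Section 2 reviews earlier work, and Section 3 fixes the notation. Sections 4 and 5 contain the two reductions. In Section 6, we develop the algorithm and derive the threshold. Section 7 lists open questions.

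## 2 Related work

Preference constraints in facility location go back to Hanjoul and Peeters (1987). For the capacitated problem, recent work concerns valid inequalities (Büsing et al., 2024a), branch-and-bound (Büsing et al., 2025) and stable assignments (Domínguez and Jaime-Alcántara, 2025). Büsing et al. (2022) solve the problem with closest assignments and lower and upper bounds on paths. The closest result to ours is Theorem 7 of Büsing et al. (2024b), which concerns exact feasibility. We know of no earlier hardness result or approximation guarantee for this problem with relaxed capacities. If the planner assigns the customers, metric facility location with lower bounds has constant-factor approximations (Ahmadian and Swamy, 2012), and feasibility with unit demands and uniform bounds is a matter of counting.

Closest assignments partition the customers into Voronoi cells. Minimising the largest cell for a given number of sites in a graph is NP-hard (Honiden et al., 2009), and Conroy et al. (2026) study the existence of balanced Voronoi partitions. In our problem, the number of sites is free and every cell has a minimum size.

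Two ideas from social choice enter our algorithm. Jiang et al. (2020), building on Cheng et al. (2020), show that there is always a small set of alternatives from which no other alternative attracts many voters. Our Lemma 1 is a deterministic version of their result for rankings, with a worse constant. Fish et al. (2024) study menus of public goods in which each good needs a minimum number of users. They consider a rule that adds popular goods and drops unpopular ones, and show that it can cycle. We apply such a rule to a fixed submodular function, for which it terminates. We combine it with the elimination principle of Büsing et al. (2024b), which also appears in envy-free house allocation (Gan et al., 2019).

Our first reduction uses the standard decoding of label lists (Lund and Yannakakis, 1994) and gap amplification by tuples (cf. Berman and Schnitger, 1992). Its use of a common order on the facilities is inspired by semi-induced matchings (Chalermsook et al., 2013). The second reduction uses the usual conflict graph of a formula (cf. Feige et al., 1996).

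## 3 Problem definition and notation

An instance consists of a set $I$ of $n$ customers, each with demand one, and a non-empty set $J$ of potential facilities. Each customer $i$ has a complete weak order $\le_i$ on $J$. We write $j<_i j'$ if $i$ strictly prefers $j$ to $j'$, and $j=_i j'$ if $i$ is indifferent. Preferences are *strict* if no customer is indifferent between two distinct facilities.

**Definition 1.** *A* solution *$(F,\Lambda)$ consists of a non-empty set $F\subseteq J$ of open facilities and a map $\Lambda:I\to F$ with $\Lambda(i)\le_i j$ for all $i\in I$ and $j\in F$. The* load *of $j\in F$ is $|\Lambda^{-1}(j)|$. An* $[\ell,Q]$-solution *is a solution in which every open facility has load between $\ell$ and $Q$.*

An instance is *metric* if $I$ and $J$ are subsets of a finite metric space and customers rank facilities by distance. It is a *node instance* if, in addition, $I$ and $J$ both equal the whole space. Node instances are those defined by an underlying graph in which every node is a customer and a potential facility. The reduction of Büsing et al. (2024b, Theorem 7) produces instances of this kind.

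**Definition 2.** *Let $2\le\ell\le q$ be integers and let $\beta\ge0$ be rational. In the problem* $\mathrm{Relax}(\ell,q,\beta)$, *we are given an instance that is promised to have a $[q,q]$-solution. The task is to find an $[\ell,\max\{q,\beta n\}]$-solution.*

The result of Büsing et al. shows that $\mathrm{Relax}(2,2,0)$ is NP-hard. At the other extreme, $\mathrm{Relax}(\ell,q,1)$ is solved by opening one facility.

We use two published hardness results.

**Label Cover** (Arora and Safra, 1998; Arora et al., 1998; Raz, 1998). An instance is a bipartite graph $(V,E)$ with a relation $R_e\subseteq\Sigma\times\Sigma$ for each edge. A labelling $\varphi:V\to\Sigma$ satisfies $e=(u,v)$ if $(\varphi(u),\varphi(v))\in R_e$. For every $\eta>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which no labelling satisfies more than $\eta|E|$ edges.

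**3-SAT-5** (Feige, 1998). Consider formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from formulas in which at most a fraction $1-\gamma_0$ of the clauses can be satisfied.

Both gaps are preserved by taking disjoint copies. Hence the number $k$ in Theorems 1 and 2 may be assumed to exceed any given constant.

## 4 SSCFLPCA with lower bounds and relaxed capacities

In this section, we prove the main lower bound. The construction contains $k$ groups of $\ell-1$ customers. A facility serving such a group needs a further customer from elsewhere. In a no-instance, a small fraction of these facilities already attracts almost all further customers. Most groups are then left without a facility, and they all fall back on the same one.

**Theorem 1.** *Let $0<\varepsilon<1$ and let $2\le\ell\le q$ be integers. For metric instances with strict preferences and $n=kq$ customers, it is NP-hard to distinguish between the following cases.*

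*(a) There is a $[q,q]$-solution.*

*(b) Every solution with all loads at least $\ell$ has a facility of load greater than $(1-\varepsilon)k(\ell-1)$.*

*There is a number $\ell_0$, depending only on $\varepsilon$, such that for $\ell\ge\ell_0$ this also holds for node instances.*

*Proof.* Choose $0<\delta<\varepsilon/4$ with $1/\delta\in\mathbb N$. We reduce from Label Cover with $\eta=\delta^7/32$. By adding labels that occur in no relation, we may assume that $\sigma=|\Sigma|$ is a multiple of $1/\delta$. Let $W$ be the set of the $2|E|$ edge ends. An element of $W$ also stands for the vertex at which it lies. Put
$$t=\delta\sigma,\qquad k=|E|\,|W|^t\sigma^t,\qquad \Delta=\sigma^{t+2}.$$
The numbers $t$ and $\Delta$ depend only on $\varepsilon$, and $\delta k$ is an integer.

**Clusters.** Introduce a *box* for each pair $(e,w)\in E\times W^t$. The box contains

- one *partner cluster* $(e,w,a)$ for each $a\in\Sigma^t$, with $q-\ell+1$ customers;
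- $\sigma^t$ *short clusters*, each with $\ell-1$ customers.

In each box, $(\sigma-1)^t$ of the short clusters are called *regular* and the others *spare*. There are $k$ partner clusters and $k$ short clusters in total, so $n=kq$. Since $(1-1/\sigma)^t\ge1-\delta$, at least $(1-\delta)k$ clusters are regular.

**Sites.** Each short cluster $S$ contains points called *sites*. Let $S$ lie in the box $(e,w)$, where $e=(u,v)$.

- If $S$ is spare, it has a site $(S,C)$ for each partner cluster $C$ of its box. This site is *linked* to $C$ only.
- If $S$ is regular, it has a site $(S,\alpha,\alpha',C)$ for each $(\alpha,\alpha')\in R_e$ and each partner cluster $C$ of its box. This site *hits* a partner cluster $(e',w',a)$, in any box, if $(w'_r,a_r)\in\{(u,\alpha),(v,\alpha')\}$ for some $r\le t$. It is *linked* to $C$ and to all clusters it hits.

A short cluster has at most $\Delta$ sites. We treat two versions of the construction together. In the *separate version*, the sites are additional points that are not customers, and $J$ is the set of sites. In the *node version*, we assume $\ell\ge\ell_0:=1+\Delta/\delta$. The sites of a short cluster are then distinct points among its $\ell-1$ customers, and $J=I$.

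**Distances.** The *tier* $\tau(x,y)$ of two distinct points is

- $0$ if they lie in the same cluster;
- $1$ if one is a site of a spare cluster and the other lies in the partner cluster linked to it;
- $2$ if one is a site of a regular cluster and the other lies in a partner cluster linked to it;
- $3$ otherwise.

Identify the points with the numbers $1,\dots,N$ in any order, and set
$$c_{xy}=2N\bigl(4+\tau(x,y)\bigr)+x+y\quad(x\ne y),\qquad c_{xx}=0.$$
All non-zero distances lie between $8N$ and $16N$, so $c$ is a metric. Each point ranks itself first. It ranks the other points by tier and, within a tier, by their numbers. In particular, preferences are strict. For fixed $\varepsilon$, the construction takes time polynomial in $q$ and the size of the Label Cover instance.

**Yes-instances.** Let $\varphi$ satisfy all edges. Call the partner cluster $(e,w,a)$ *free* if $a_r\ne\varphi(w_r)$ for all $r$. Each box has exactly $(\sigma-1)^t$ free clusters. Within each box, match the free clusters to the regular clusters and the other partner clusters to the spare clusters. Let $C_S$ be the cluster matched to $S$. Open $(S,C_S)$ for each spare $S$. Open $(S,\varphi(u),\varphi(v),C_S)$ for each regular $S$, where $(u,v)$ is the edge of its box.

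Each short cluster contains exactly one open facility, which serves all its customers. No partner cluster contains an open facility. A partner cluster that is not free has exactly one open facility at tier 1, namely the one in its matched cluster. A free cluster has none at tier 1 and is hit by no open site. Its only open facility at tier 2 is therefore the one in its matched cluster. Every load equals $(\ell-1)+(q-\ell+1)=q$, which proves (a).

**No-instances.** Suppose that no labelling satisfies more than $\eta|E|$ edges. We use the following property, whose proof comes after the main argument.

**Claim 1.** *Any $\delta k$ sites from distinct regular clusters together hit all but at most $\delta k$ partner clusters.*

Consider a solution with all loads at least $\ell$, and let $h$ be the open facility with the smallest number. A customer who is served at tier 3 is served by $h$.

Call a regular cluster $S$ *active* if it contains an open facility other than $h$, and choose one such facility $x_S$. Since $S$ has only $\ell-1$ customers, $x_S$ serves a customer outside $S$. This cannot happen at tier 3, because $x_S\ne h$. Hence $x_S$ is a site and serves, at tier 2, a customer of some partner cluster $P_S$. That cluster contains no open facility, and all its customers rank the points outside it in the same way. Thus $x_S$ serves all of $P_S$. In particular, distinct active clusters $S$ have distinct clusters $P_S$.

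Suppose that more than $\delta k$ clusters are active, and let $Y$ consist of the $\delta k$ sites $x_S$ with the smallest numbers. If $x_S\notin Y$, no site of $Y$ hits $P_S$. Indeed, such a site would be at tier 2 from $P_S$ and have a smaller number than $x_S$. By Claim 1, at most $\delta k$ of the sites $x_S$ lie outside $Y$. In all cases, at most $2\delta k$ clusters are active.

At least $(1-3\delta)k$ regular clusters are therefore inactive. Consider a customer in such a cluster who is not a site. If the cluster contains $h$, then $h$ is its only open facility and serves the customer. Otherwise, all open facilities are at tier 3 from the customer, who is again served by $h$. In the separate version, the load of $h$ is thus at least $(1-3\delta)k(\ell-1)$. In the node version, it is at least
$$(1-3\delta)k(\ell-1-\Delta)\ge(1-4\delta)k(\ell-1).$$
Since $4\delta<\varepsilon$, case (b) holds in both versions.

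**Proof of Claim 1.** For each given site $(S,\alpha,\alpha',C)$ whose box has the edge $(u,v)$, put $\alpha$ into a list $L(u)\subseteq\Sigma$ and $\alpha'$ into a list $L(v)\subseteq\Sigma$. The boxes of one edge contain at most $k/|E|$ regular clusters. Hence at least $\delta|E|$ edges have a satisfying pair of labels in the lists of their ends.

Let $\rho>0$ be the average of $|L(x)|$ over $x\in W$. At most $\delta|W|/4=\delta|E|/2$ edge ends have a list longer than $4\rho/\delta$. Consequently, at least $\delta|E|/2$ edges have a satisfying pair in two lists of length at most $4\rho/\delta$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least
$$\frac\delta2\Bigl(\frac{\delta}{4\rho}\Bigr)^2=\frac{\delta^3}{32\rho^2}.$$
This fraction is at most $\eta=\delta^7/32$, so $\rho\ge\delta^{-2}$.

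A partner cluster $(e,w,a)$ is not hit precisely if $a_r\notin L(w_r)$ for all $r$. The fraction of such clusters is
$$(1-\rho/\sigma)^t\le \exp(-\delta\rho)\le \exp(-1/\delta)\le\delta.\qquad\square$$

The reduction is polynomial in $q$. It therefore also applies if $\ell$ and $q$ grow polynomially with the size of the Label Cover instance.

## 5 SSCFLPCA with lower bounds on node instances

For small $\ell$, the previous construction needs potential facilities that are not customers. We now show that requiring $I=J$ changes the bound by at most an absolute constant factor. For $\ell=q=2$, this raises the capacity in Theorem 7 of Büsing et al. (2024b) from $2$ to $\Omega(n)$ within their class of instances.

**Theorem 2.** *There is a constant $\gamma>0$ such that the following holds for all integers $2\le\ell\le q$. For node instances with strict preferences and $n=kq$ customers, it is NP-hard to distinguish between the following cases.*

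*(a) There is a $[q,q]$-solution.*

*(b) Every solution with all loads at least $\ell$ has a facility of load greater than $\gamma k(\ell-1)$.*

*Proof.* We reduce from 3-SAT-5 and set $\gamma=\gamma_0/8$. Let the formula have $m$ clauses. For an occurrence $v$ of a literal, let $\kappa(v)$ be its clause. A *conflict* is a pair of occurrences of complementary literals. Each of the $3m/5$ variables causes at most six conflicts.

**Clusters.** We introduce pairs of clusters. In each pair, the first cluster has $\ell-1$ points and the second has $q-\ell+1$ points. The pairs are

- $O_\kappa,O'_\kappa$ for each clause $\kappa$;
- $Y'_v,Y_v$ for each occurrence $v$;
- $B_{uv},B_{vu}$ for each conflict $\{u,v\}$, in either order.

The number of pairs is $k<8m$, and $n=kq$. The points of the clusters $O_\kappa$ are called *central*.

**Distances.** The tier $\tau(x,y)$ of two distinct points is

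- $0$ within a cluster;
- $1$ between $Y_v$ and $Y'_v$, and between $B_{uv}$ and $B_{vu}$;
- $2$ between $Y_v$ and each $B_{vu}$, and between $Y'_v$ and $O'_{\kappa(v)}$;
- $3$ for all other pairs that contain a central point;
- $4$ otherwise.

Give the central points distinct weights $w_x\in\{1,\dots,n\}$, and give the other points distinct weights in $\{3n,6n,\dots,3n^2\}$. Define a *discount* $\theta_{xy}=n$ if one of $x,y$ lies in some $Y_v$ and the other in $O_{\kappa(v)}$. Put $\theta_{xy}=0$ otherwise. With $M=7n^2$, set
$$c_{xy}=M\bigl(5+\tau(x,y)\bigr)+w_x+w_y-\theta_{xy}\quad(x\ne y),\qquad c_{xx}=0.$$
Since $0<w_x+w_y-\theta_{xy}<M$, all non-zero distances lie between $5M$ and $10M$. Hence $c$ is a metric.

Each point ranks itself first and the other points by tier. Within a tier it ranks by weight, with one exception: a point of $Y_v$ puts $O_{\kappa(v)}$ ahead of all other central points. The discount does not change the ranking of a central point, since the weight of a non-central point differs from every other weight by at least $2n$. All preferences are strict.

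**Yes-instances.** Fix a satisfying assignment, and let $Z$ contain one true occurrence from each clause. No conflict lies within $Z$. Open one point in each $O_\kappa$, in each $O'_\kappa$, and in each $Y_v$ with $v\notin Z$. For each conflict, choose a member $u\notin Z$ and open one point in $B_{uv}$, where $v$ is the other member.

Each open facility serves its own cluster. The facility in $B_{uv}$ also serves $B_{vu}$, and for $v\notin Z$ the facility in $Y_v$ also serves $Y'_v$. For $v\in Z$, there is no open facility in $Y_v$, in $Y'_v$ or in any $B_{vu}$. Hence $Y'_v$ is served in $O'_{\kappa(v)}$ and, because of the discount, $Y_v$ is served in $O_{\kappa(v)}$. All loads equal $q$.

**No-instances.** Consider a solution with all loads at least $\ell$, and let $h$ be the open facility of least weight. Let $K$ be the set of clauses $\kappa$ for which $O_\kappa$ contains an open facility other than $h$. For $\kappa\notin K$, all points of $O_\kappa$ are served by $h$. If $K$ is empty, this proves (b). Assume that $K$ is non-empty, so that $h$ is central.

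Let $\kappa\in K$, and let $x\ne h$ be an open facility in $O_\kappa$. It serves a point $y\notin O_\kappa$, at tier 3. Since $\tau(y,h)\le3$ and $w_h<w_x$, the point $y$ can prefer $x$ to $h$ only because of a discount. Thus $y\in Y_v$ for an occurrence $v$ in $\kappa$. *Select* one such occurrence for each $\kappa\in K$. If $v$ is selected, then neither $Y_v$ nor any $B_{vu}$ contains an open facility, since $y$ is served at tier 3.

Let $p$ be the number of conflicts between selected occurrences. For such a conflict $\{u,v\}$, none of $Y_u,Y_v,B_{uv},B_{vu}$ contains an open facility. All $q$ points of $B_{uv}\cup B_{vu}$ are therefore served by $h$.

Deleting one member of each of these conflicts leaves at least $|K|-p$ consistent occurrences in distinct clauses. Hence $|K|-p\le(1-\gamma_0)m$. The load of $h$ is at least
$$(\ell-1)(m-|K|)+qp\ \ge\ (\ell-1)\gamma_0m\ >\ \gamma k(\ell-1).\qquad\square$$

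## 6 SSCFLPCP with lower bounds at the threshold

In this section, we show that the term $k(\ell-1)$ in Theorem 1 is best possible. Preferences may now be arbitrary and may contain ties.

For $H\subseteq J$ and $j\in J$, let
$$A_H(j)=\{i\in I: j<_i h\text{ for all }h\in H\}$$
be the set of customers that $j$ *attracts* from $H$. In particular, $A_\emptyset(j)=I$. The next lemma and the rounding argument in its proof are essentially due to Jiang et al. (2020). We include a proof to obtain a deterministic algorithm.

**Lemma 1.** *For every integer $T\ge1$, one can compute in polynomial time a set $H\subseteq J$ with $|H|\le100n/T$ and $|A_H(j)|\le T$ for all $j\in J$.*

*Proof.* Breaking ties can only enlarge the sets $A_H(j)$, so we assume strict preferences. Let $s$ be a positive integer.

First, let $\mu$ be a probability distribution on $J$. For a set $H$, put $B_i=\{j:i\in A_H(j)\}$ and
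$$\phi(H)=\frac1n\sum_{j}\mu_j|A_H(j)|=\frac1n\sum_i\mu(B_i).$$
Adding $h$ to $H$ removes from $B_i$ all $j$ with $h\le_i j$. If $h$ and $j$ are drawn independently from $\mu$, then with probability at least $\mu(B_i)^2/2$ both lie in $B_i$ and $h\le_i j$. By convexity, the best choice of $h$ thus decreases $\phi$ by at least $\phi^2/2$. This makes $\phi$ zero or increases $1/\phi$ by at least $1/2$. Starting from the empty set, $s$ greedy steps give a non-empty set $H$ with $|H|\le s$ and $\phi(H)\le2/s$.

Second, give every facility weight one and perform $R=s|J|$ rounds. In round $r$, compute a set $H_r$ as above, with $\mu$ proportional to the weights. Then multiply the weight of each $j$ by $1+x_{rj}$, where $x_{rj}=|A_{H_r}(j)|/n$. The total weight grows by a factor of at most $1+2/s$ per round. Since $2^x\le1+x$ on $[0,1]$, every $j$ satisfies
$$2^{\sum_r x_{rj}}\le|J|(1+2/s)^R\le2^{4|J|}.$$
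Hence the average of $|A_{H_r}(j)|$ over the rounds is at most $4n/s$.

Let each customer sort the rounds by their favourite facility in $H_r$, best first, and call the first $\lceil R/2\rceil$ rounds *good*. Some round $r$ is good for a set $G$ of at least $n/2$ customers. If $i\in G\cap A_{H_r}(j)$, then $i\in A_{H_{r'}}(j)$ for $r'=r$ and for every round $r'$ that $i$ sorts after $r$. These are at least $R/2$ rounds. It follows that
$$|G\cap A_{H_r}(j)|\le 8n/s\qquad\text{for all }j\in J.$$

Finally, we apply this recursively, allowing any rational $T>0$. If $n\le T$, return the empty set. Otherwise, take $s=\lceil24n/T\rceil\le25n/T$ and compute $H_r$ and $G$. Return the union of $H_r$ and the set obtained for the customers $I\setminus G$ with threshold $2T/3$. By induction, each facility attracts at most $T/3+2T/3$ customers from this union, whose size is at most
$$\frac{25n}T+\frac{100(n/2)}{2T/3}=\frac{100n}T.$$
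The recursion has depth $O(\log n)$, and the ratio $n/T$ decreases along it. The running time is therefore polynomial. $\square$

### A polynomial algorithm

We are given positive integers $k,Q,\ell$ with $2\le\ell\le n\le kQ$, and a possibly empty set $H_0\subseteq J$ of facilities that must stay open. The set $H_0$ is needed only for the boundary case of Theorem 4. We assume the following.

$(\ast)$ *There is a solution $(F^*,\Lambda^*)$ with $H_0\subseteq F^*$, $|F^*\setminus H_0|\le k$, and all loads at most $Q$.*

This solution is unknown to the algorithm and need not meet any lower bound. We may assume $Q\le n$. Put $T=k(\ell-1)$. If $n\le T$, open $H_0$, or a single facility if $H_0$ is empty, and stop. Otherwise, the algorithm maintains a candidate set $J'\supseteq F^*$, initially $J'=J$.

**Step 1: Fallback facilities.** Apply Lemma 1 to $J'$ with threshold $T$. The resulting set is non-empty because $n>T$. Let $H$ be its union with $H_0$. Then
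$$|H\setminus H_0|\le\frac{100n}{T}\le\frac{100Q}{\ell-1}.\tag{1}$$
For each customer $i$, fix a favourite facility $h(i)$ in $H$. For $j\in J'$, put
$$A(j)=\{i:j<_i h(i)\},\qquad A^{=}(j)=\{i:j=_i h(i)\}.$$
We have $|A(j)|\le T$ for all $j\in J'$, and $A(j)=\emptyset$ for $j\in H$.

Partition the customers into *classes*. One class is $D_0=\{i:h(i)\in H_0\}$. The others are $D_h=\{i:h(i)=h\}$ for $h\in H\setminus H_0$.

**Step 2: Local search.** Let $X\subseteq J'\setminus H$. An assignment of some customers to $H\cup X$ is *admissible* if each facility $j$ receives only customers of $A(j)\cup A^{=}(j)$, and receives at most $Q$ customers of $A^{=}(j)$ from each class. Let $\nu_D(X)$ be the largest number of customers of class $D$ that can be assigned admissibly. The classes do not interact, so a largest admissible assignment has size $\nu(X)=\sum_D\nu_D(X)$.

To compute $\nu_D$, give facility $j$ a private slot for each customer in $A(j)\cap D$, and $Q$ slots available to all of $A^{=}(j)\cap D$. Then $\nu_D(X)$ is the size of a maximum matching between $D$ and the slots of $H\cup X$. This is the rank of those slots in a transversal matroid. Hence $\nu_D$ is monotone, submodular and computable in polynomial time.

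Start with $X=\emptyset$. As long as possible, add a facility that increases $\nu$ by at least $\ell$, or remove one whose removal decreases $\nu$ by at most $\ell-1$. Each move increases $\nu(X)-(\ell-\frac12)|X|$ by at least $\frac12$. This quantity starts non-negative and never exceeds $n$, so there are at most $2n$ moves. At the end,
$$\nu(X\cup\{j\})-\nu(X)\le\ell-1\qquad\text{for }j\in J'\setminus(H\cup X),\tag{2}$$
$$\nu(X)-\nu(X\setminus\{j\})\ge\ell\qquad\text{for }j\in X.\tag{3}$$

**Step 3: Elimination.** The next result lets us recognise facilities outside $F^*$.

**Proposition 1.** *If $D=D_0$, or if $D=D_h$ with $h\in F^*$, then $|D|-\nu_D(X)\le T$.*

*Proof.* Every $i\in D$ has $h(i)\in F^*$ and therefore $\Lambda^*(i)\le_i h(i)$. As the loads of $\Lambda^*$ are at most $Q$, its restriction to $D$ is admissible for $X\cup(F^*\setminus H)$. Hence $\nu_D(X\cup(F^*\setminus H))=|D|$. The functions of all classes are monotone, so (2) also holds with $\nu_D$ in place of $\nu$. Submodularity now gives
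$$|D|-\nu_D(X)\le\sum_{j\in F^*\setminus(H\cup X)}\bigl(\nu_D(X\cup\{j\})-\nu_D(X)\bigr)\le k(\ell-1).\qquad\square$$

If $|D_h|-\nu_{D_h}(X)>T$ for some $h\in H\setminus H_0$, then $h\notin F^*$. In this case, delete $h$ from $J'$ and return to Step 1. This happens at most $|J|$ times. Once it no longer happens, every class satisfies $|D|-\nu_D(X)\le T$.

**Step 4: Assignment.** Open $H\cup X$ and take a largest admissible assignment. Send each customer $i\in\bigcup_{j\in X}A(j)$ to a favourite facility $j'$ in $H\cup X$. Since $i\in A(j')$, the assignment remains admissible and of largest size. Each $j\in X$ now has at least $\ell$ customers, since otherwise dropping them would contradict (3).

For every other customer $i$, the facility $h(i)$ is a favourite in $H\cup X$. If $i$ is assigned, then their facility is tied with $h(i)$. If $i$ is unassigned, send them to $h(i)$. We have obtained a solution.

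Let $b$ be the number of classes. A facility $j\in X$ has load at most $|A(j)|+Qb\le T+Qb$. A facility in $H$ receives at most $Qb$ customers admissibly. Its further customers are unassigned customers of a single class, so its load is also at most $T+Qb$. If preferences are strict, then each set $A^{=}(j)$ lies within one class, and both bounds improve to $T+Q$.

**Step 5: Closing small facilities.** While some open facility in $H\setminus H_0$ has load less than $\ell$, close it and send its customers to favourite facilities among those still open. The last open facility is never closed, since its load is $n\ge\ell$. No load of a remaining facility decreases. Each closure moves at most $\ell-1$ customers, so by (1) each load increases by at most $100Q$ in total.

By (1), we also have $b\le1+100Q$, and hence $Qb+100Q\le201Q^2$. We have proved the following.

**Proposition 2.** *Under assumption $(\ast)$, the algorithm computes in polynomial time a solution in which $H_0$ is open, every open facility outside $H_0$ has load at least $\ell$, and all loads are at most $k(\ell-1)+201Q^2$. For strict preferences, all loads are at most $k(\ell-1)+101Q$.*

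Taking $H_0=\emptyset$ gives the counterpart of Theorem 1.

**Theorem 3.** *Let $k$, $Q$ and $\ell$ be part of the input, with $2\le\ell\le n$. Suppose that the instance has a solution with at most $k$ open facilities and all loads at most $Q$. Then an $[\ell,\,k(\ell-1)+201Q^2]$-solution can be computed in polynomial time. For strict preferences, $201Q^2$ may be replaced by $101Q$.*

For fixed $q$, we can remove the additive term and obtain a complete classification. Whenever we run an algorithm on an input that may violate its assumption, we impose its polynomial time bound and check the output.

**Theorem 4.** *Fix integers $2\le\ell\le q$ and a rational $\beta\ge0$. If $\beta\ge(\ell-1)/q$, then $\mathrm{Relax}(\ell,q,\beta)$ can be solved in polynomial time for arbitrary preferences. Otherwise, it is NP-hard, even for metric instances with strict preferences.*

*Proof.* Let $\beta<(\ell-1)/q$, and choose $0<\varepsilon<1$ with $(1-\varepsilon)(\ell-1)/q\ge\beta$. Take the instances of Theorem 1 with $k$ so large that $(1-\varepsilon)k(\ell-1)\ge q$. In case (a), the promise holds. In case (b), there is no $[\ell,\max\{q,\beta n\}]$-solution. An algorithm for $\mathrm{Relax}(\ell,q,\beta)$ would thus distinguish the two cases.

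Now let $\beta\ge(\ell-1)/q$. Let $(F^*,\Lambda^*)$ be a $[q,q]$-solution, and put $k=n/q$ and $g=202q^2$. If $k\le g$, then $n$ is bounded by a constant, and we find a $[q,q]$-solution by trying all maps $I\to J$.

Otherwise, we guess a set $H_0$ of $g$ facilities of $F^*$ together with their $gq$ customers. There are polynomially many guesses. Remove the guessed customers, and remove every facility that one of them strictly prefers to their guessed facility. For a correct guess, no facility of $F^*$ is removed. The remaining instance has $(k-g)q\ge\ell$ customers and satisfies $(\ast)$ with parameters $k-g$ and $q$.

Apply Proposition 2, and return the guessed customers to their facilities. Each of them is at a favourite open facility, and each facility in $H_0$ now has load at least $q\ge\ell$. All loads are at most
$$(k-g)(\ell-1)+201q^2+q\le k(\ell-1)\le\beta n.\qquad\square$$

Our results also determine how well the least feasible capacity can be approximated when nothing is promised.

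**Corollary 1.** *Fix $\ell\ge2$. For instances with $n\ge\ell$, consider finding an $[\ell,Q]$-solution with $Q$ as small as possible. This problem can be approximated in polynomial time within a factor $\frac{\ell-1}{\ell^2}n+402\ell$. For every $0<\varepsilon<1$, it is NP-hard to approximate within $(1-\varepsilon)\frac{\ell-1}{\ell^2}n$, even for metric instances with strict preferences.*

*Proof.* The hardness is Theorem 1 with $q=\ell$. For the upper bound, apply Theorem 3 with $k=\lfloor n/\ell\rfloor$ and each $Q\in\{\ell,\dots,2\ell-1\}$. Also consider a solution with one open facility, and return the best valid solution found.

Let $Q^*\ge\ell$ be the optimum. If $Q^*\ge2\ell$, the ratio is at most $n/(2\ell)\le(\ell-1)n/\ell^2$. Otherwise, the run with $Q=Q^*$ meets the assumption of Theorem 3, since an optimal solution opens at most $k$ facilities. The ratio is then at most $k(\ell-1)/Q^*+201Q^*\le(\ell-1)n/\ell^2+402\ell$. $\square$

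## 7 Conclusion

For unit demands and uniform bounds, we have determined how much additional capacity makes the SSCFLPCP with lower bounds tractable. If $2\le\ell\le q$ are fixed and a solution with all loads equal to $q$ exists, then

- lower bound $\ell$ and capacity $\max\{q,(\ell-1)n/q\}$ can be achieved in polynomial time;
- achieving any smaller constant share of the customers is NP-hard, even for metric closest assignments without ties;
- for node instances, the same threshold holds up to an absolute constant factor, and up to a factor tending to one as $\ell$ grows.

Several questions remain. First, for node instances with $\ell=q=2$, our results place the critical share between $\gamma/2$ and $1/2$ but do not determine it. Second, our reductions use general metrics, and much less capacity might suffice in the plane or in networks of bounded degree. Third, we do not know whether the additive term in Theorem 3 can be made linear in $Q$ when customers have ties. Finally, it is open which guarantees on costs are compatible with the capacity in Theorem 4.
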